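\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{\LARGE \bf
A Sharp Corner Limit for Position-based Scaling of Quadratic Control Lyapunov Functions and its Application to Planar Corridors
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pyon and Park obtain a control Lyapunov-barrier function (CLBF) by multiplying a quadratic control Lyapunov function (CLF) by a function of position. We determine how far this design can be taken into non-convex free spaces, for fully actuated second-order systems with $n$ degrees of freedom, unbounded inputs, and a constraint on a linear function of position. Both the quadratic CLF and the scaling function may be chosen freely. For the $\eps$-neighborhood of a finite network of segments, we prove that a starting point can be certified for every $\eps>0$ if and only if the network joins it to the goal by a polygonal path with at most $n$ links. In any bounded free space that forces $n$ separated corners, certification requires a corner width of at least $c^{-n}$ times an explicit geometric factor, where $c$ is an absolute constant. A planar staircase shows that this bound is sharp up to the value of $c$.
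\end{abstract}

\section{Introduction}

A robot working among obstacles has to reach its goal and remain {\it safe} on the way. A control Lyapunov-barrier function (CLBF) \cite{RJ} certifies both properties with one scalar function, from which Sontag's formula \cite{Sontag} produces a controller. Converse theorems \cite{MC,QFL} and obstructions \cite{BK} address whether such a certificate exists. A designer, however, searches in a structured family and needs to know what that family can certify.

A simple family for position constraints is the {\it nonlinear scaling} of Pyon and Park \cite{PP}, in which a quadratic control Lyapunov function (CLF) is multiplied by a sigmoid of the position. They treat one degree of freedom and, by decoupling, up to $n$ independent half-space constraints on $n$ degrees of freedom. Wang and Krsti\'c \cite{WK} have since characterized the decrease condition for monotone combinations of a {\it given} CLF and barrier function, including multiplicative ones. For non-convex polyhedral position constraints, control-invariant sets are constructed in \cite{AAC}, where convergence to a goal is not required. These results leave open which free spaces scaling can handle when the CLF and the scaling function are both at our disposal.

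In this paper we show that the limit is a count of corners. With $n$ degrees of freedom, a scaled quadratic CLF can pass through any polygonal corridor with $n-1$ corners, however thin. If $n$ separated corners must be turned in a bounded free space, their width cannot go below a threshold of order $c^{-n}$ (Theorem~\ref{thm:corner}). For thin networks of corridors we obtain an exact criterion in terms of the {\it link distance} of computational geometry \cite{Suri} (Theorem~\ref{thm:link}). We then construct a planar staircase whose critical width is $e^{-\Theta(n)}$ (Theorem~\ref{thm:stair}). The obstruction is not topological, since a CLBF of unrestricted form exists in all of these cases.

The proofs reduce the problem to the shapes that a stable linear system of order $n$ can trace. Approximation of a prescribed function of time by such systems is well studied \cite{BM,LHEL}. Here only the shape is prescribed, so the timing, frequencies and decay rates are unrestricted. Our main step shows that the trajectory must {\it pause} at each tight corner for a whole interval $[t,2t]$, and that at most $n-1$ such pauses are possible. It builds on the Tur\'an--Nazarov inequality \cite{Nazarov} and the classical rank bound for Hankel matrices. To our knowledge, the resulting corner bounds are new also for linear systems.

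{\it Notations.}
The Euclidean norm is $|\cdot|$, and $L_FW=(\partial W/\partial x)F$. The open $\eps$-neighborhood of a set $\Gamma$ is $\Gamma_\eps$. Angles between lines are taken in $[0,\pi/2]$. The symbols $c,c_0,c_1,c_2$ denote absolute constants larger than $1$.

\section{Main Result: A Corner Limit for Nonlinear Scaling}

\subsection{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot q=v,\qquad \dot v=f(x)+g(x)u,
\end{equation}
where $x=(q,v)\in\R^{2n}$, $u\in\R^n$, the functions $f$ and $g$ are locally Lipschitz, and $g(x)$ is invertible. We write it as $\dot x=F(x)+G(x)u$. The constraint acts on a task variable $y=Cq$, where $C\in\R^{m\times n}$ has rank $m$. The case $m<n$ allows redundant degrees of freedom. Given an open {\it free space} $\mathcal S\subset\R^m$ containing $0$, the unsafe set is
\[
\mathcal D:=\{(q,v):Cq\notin\mathcal S\}.
\]

\begin{definition}{(Scaled CLBF)}\label{def:clbf}
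Let
\begin{equation}\label{eq:W}
W(x)=\big(1+\theta\sigma(q)\big)V(x)-k,\quad V(x)=\tfrac12x^\top Px,
\end{equation}
where $P=P^\top>0$, $\theta,k>0$, and $\sigma:\R^n\to[0,\infty)$ is any $C^1$ function. Put $\mathcal U:=\{x:W(x)\le0\}$. We call $W$ a {\it scaled CLBF} if
\begin{subequations}\label{eq:clbf}
\begin{align}
&W(x)>0\quad\forall x\in\mathcal D,\label{eq:clbf_a}\\
&L_FW(x)<0\quad\forall x\in\mathcal U\setminus\{0\}\text{ with }L_GW(x)=0.\label{eq:clbf_b}
\end{align}
\end{subequations}
It {\it certifies} the states in $\mathcal U$. $\hfill\square$
\end{definition}

Every weak CLBF in the sense of \cite{PP} that has the form \eqref{eq:W}, and whose region of interest contains $\mathcal U$, satisfies this definition. The functions constructed below satisfy the decrease condition on all of $\R^{2n}\setminus\{0\}$, so they are weak CLBFs on every such region.

\begin{definition}{(Route)}
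A {\it route} from $p$ is a continuous curve $y:[0,\infty)\to\mathcal S$ with $y(0)=p$ and $y(t)\to0$. It is {\it linear of order $n$} if $y(t)=\tilde Ce^{\tilde At}z$ for a Hurwitz $\tilde A\in\R^{n\times n}$ and some $\tilde C\in\R^{m\times n}$, $z\in\R^n$. $\hfill\square$
\end{definition}

\begin{definition}{(Tight corners)}\label{def:corner}
Fix $\eps,\ell>0$ and $\alpha\in(0,\pi/2]$. A route {\it turns an $(\eps,\ell,\alpha)$-corner} at a point $p'$ if there are lines $L_-,L_+$ crossing at $p'$ at an angle of at least $\alpha$, and times $0<a<b$, such that
\begin{subequations}\label{eq:corner}
\begin{align}
&\dist(y(t),L_-\cup L_+)\le\eps\quad\forall t\in[a,b],\label{eq:corner_a}\\
&\dist(y(a),L_+)\ge\ell,\qquad \dist(y(b),L_-)\ge\ell.\label{eq:corner_b}
\end{align}
\end{subequations}
The free space {\it forces $n$ such corners} from $p$ if every route from $p$ turns them at points $p_1,\dots,p_n$ for which $p,p_1,\dots,p_n,0$ are pairwise at least $\ell$ apart. $\hfill\square$
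\end{definition}

This condition is local at each corner. Between the corners, $\mathcal S$ may contain large rooms of any shape.

\subsection{Reduction to a Linear Flow}

We first eliminate the function $\sigma$ from the problem. The sufficiency part below combines the usual backstepping CLF with the integral construction of converse Lyapunov theory (see, e.g., \cite{Khalil}).

\begin{lemma}\label{lem:flow}
A nonempty compact set $\mathcal K\subset\R^{2n}$ is certified by some scaled CLBF if and only if there is a Hurwitz $A\in\R^{n\times n}$ such that
\[
Ce^{At}q\in\mathcal S\quad\forall (q,v)\in\mathcal K,\ t\ge0.
\]
$\hfill\square$
\end{lemma}

\begin{proof}
Let $\mathcal Q:=\{q:Cq\in\mathcal S\}$.

{\it (Necessity)} Partition $P$ according to $(q,v)$ and put $A:=-P_{22}^{-1}P_{21}$. Then
\[
w(q):=W(q,Aq)=\min_vW(q,v).
\]
At $(q,Aq)$ we have $\partial W/\partial v=0$, and hence $L_GW=0$ and $L_FW=(\partial w/\partial q)Aq$. The set $\{w\le0\}$ is compact, and it is a neighborhood of $0$ because $w(0)=-k$. By \eqref{eq:clbf_b}, the derivative of $w$ along $\dot q=Aq$ is negative on this set except at $0$. The set is therefore forward invariant, and its solutions converge to $0$. Thus $A$ is Hurwitz. Finally, $\{w\le0\}$ contains $q$ whenever $(q,v)\in\mathcal U$, and it lies in $\mathcal Q$ by \eqref{eq:clbf_a}.

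{\it (Sufficiency)} The set
\[
\mathcal O:=\{e^{At}q:(q,v)\in\mathcal K,\ t\ge0\}\cup\{0\}
\]
is a compact subset of $\mathcal Q$. Take a smooth $\chi:\R^n\to[0,1]$ that vanishes near $\mathcal O$ and equals $1$ outside $\mathcal Q$. With $H>0$ solving $A^\top H+HA=-I$, define
\begin{align*}
\sigma(q)&:=\int_0^\infty\chi(e^{At}q)\,dt,\\
V(x)&:=\tfrac12q^\top Hq+\tfrac12|v-Aq|^2.
\end{align*}
For $q$ in a bounded set, the integrand vanishes after a fixed time, so $\sigma$ is smooth. It is zero on $\mathcal O$ and positive outside $\mathcal Q$, and $(\partial\sigma/\partial q)Aq=-\chi(q)$.

Choose $k>\max_{\mathcal K}V$, so that $\mathcal K\subset\mathcal U$ for every $\theta$. Since $\sigma V>0$ on the compact set $\mathcal D\cap\{V\le k\}$, condition \eqref{eq:clbf_a} holds for large $\theta$. Moreover, $L_GW=0$ exactly when $v=Aq$, and there
\[
L_FW=-\theta\chi V-\tfrac12(1+\theta\sigma)|q|^2,
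\]
which is negative unless $x=0$.
\end{proof}

For example, $A=-I$ shows that every compact set of safe states is certified if $\mathcal S$ is star-shaped about $0$. This includes any number of half-space constraints. Other choices of $A$ reach around corners, and the next lemma lets us look for them directly in the task space.

\begin{lemma}\label{lem:route}
For $p\in\mathcal S\setminus\{0\}$, the following are equivalent:
\begin{itemize}
\item[(a)] Some state with $Cq=p$ is certified by a scaled CLBF.
\item[(b)] Every compact set of states with $Cq=p$ is certified by a scaled CLBF.
\item[(c)] There is a linear route of order $n$ from $p$. $\hfill\square$
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:flow}. Assume (c). The closure of the route is compact in $\mathcal S$, so small changes of $\tilde C$ and $z$ keep the curve in $\mathcal S$. As $p\ne0$, we may perturb $\tilde C$ to have rank $m$ while keeping $\tilde Cz=p$.

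Extend $p$ to a basis of $\R^m$. Take preimages $z_1=z,z_2,\dots,z_m$ of this basis under $\tilde C$, and preimages $q_1,\dots,q_m$ under $C$. Complete the two lists to bases of $\R^n$ with bases of $\ker\tilde C$ and $\ker C$. For $\beta>0$, define $T$ by $Tz_i=q_i$ for $i\le m$ and $Tz_i=\beta q_i$ for $i>m$. Then $CT=\tilde C$, and $A:=T\tilde AT^{-1}$ gives
\[
Ce^{At}q=\tilde Ce^{\tilde At}T^{-1}q.
\]
As $\beta\to\infty$, we have $T^{-1}q\to z$ uniformly on bounded subsets of $\{Cq=p\}$. Lemma~\ref{lem:flow} now yields (b).
\end{proof}

We call $p$ {\it certifiable} if these conditions hold. Our negative results thus exclude even one favorably chosen initial state over $p$. Our positive results allow any bounded set of initial velocities and redundant coordinates.

\subsection{Lower Bound on the Width of $n$ Corners}

We need two properties of linear routes. The first says that a route which is near a line for part of a time interval stays near it for longer. Its proof is given in the Appendix.

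\begin{lemma}\label{lem:line}
Let $y$ be a linear route of order $n$ with $|y(t)|\le R$ for all $t\ge0$, and let $L$ be a line. Let $0<\eps\le R$, $0<\mu\le1$, and $0<a<b\le5a/4$. If $\dist(y(t),L)\le\eps$ on a subset of $[a,b]$ of measure at least $\mu(b-a)$, then
\[
\dist(y(t),L)\le(c_1/\mu)^{n+1}\sqrt{R\eps}
\]
for all $t\in[a,a+4(b-a)]$. $\hfill\square$
\end{lemma}

For $b=5a/4$, the last interval is $[a,2a]$. The second property limits the number of such intervals on which the route can be almost at rest.

\begin{lemma}\label{lem:pause}
Let $y$ be a linear route of order $n$ from $p$, and let $p,p_1,\dots,p_n,0$ be pairwise at least $\ell$ apart. Suppose that for each $j=1,\dots,n$ there is $t_j\ge0$ with $|y(t)-p_j|\le\eta$ on $[t_j,2t_j]$. Then $\eta\ge\ell/(4n+4)$. $\hfill\square$
\end{lemma}

\begin{proof}
Relabel so that $t_0:=0\le t_1\le\dots\le t_n$, and put $p_0:=p$ and $p_{n+1}:=0$. Define $E_j:=e^{\tilde At_j}$ for $j\le n$, and $E_{n+1}:=0$. For $i\le j\le n$ we have $t_i+t_j\in[t_j,2t_j]$. Consequently,
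\[
|\tilde CE_iE_jz-p_{\max(i,j)}|\le\eta,\qquad 0\le i,j\le n+1.
\]
Let $\Delta_j:=E_j-E_{j+1}$ for $0\le j\le n$. Taking differences in both indices gives
\begin{align*}
|\tilde C\Delta_i\Delta_jz|&\le4\eta\quad(i\ne j),\\
|\tilde C\Delta_i\Delta_iz-(p_i-p_{i+1})|&\le4\eta.
\end{align*}
The $n+1$ vectors $\Delta_jz\in\R^n$ are linearly dependent. Write $\sum_j\gamma_j\Delta_jz=0$, normalized so that $\gamma_i=1=\max_j|\gamma_j|$ for some $i$. Multiplying by $\tilde C\Delta_i$ yields
\[
\ell\le|p_i-p_{i+1}|\le4(n+1)\eta,
\]
as claimed.
\end{proof}

We also use an elementary fact. If $L_-$ and $L_+$ cross at $p'$ at an angle of at least $\alpha$, then every point $y$ satisfies
\begin{equation}\label{eq:geom}
|y-p'|\le\frac{2}{\sin\alpha}\max_\pm\dist(y,L_\pm).
\end{equation}
Indeed, $y-p'$ makes an angle of at least $\alpha/2$ with one of the lines. We can now state the lower bound.

\begin{theorem}\label{thm:corner}
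Suppose that $\mathcal S\subset\{|y|\le R\}$ forces $n$ corners with parameters $(\eps,\ell,\alpha)$ from $p$. If $p$ is certifiable for the system \eqref{eq:sys}, then
\begin{equation}\label{eq:main}
\eps\ge c^{-n}\,\frac{\ell^2\sin^2\alpha}{R}.
\end{equation}
$\hfill\square$
\end{theorem}

\begin{proof}
Let $y$ be a linear route of order $n$ from $p$. Since $\ell\le|p|\le R$, we may assume $\eps\le R$. Put $\eta:=(2c_1)^{n+1}\sqrt{R\eps}$. It suffices to prove
\begin{equation}\label{eq:eta}
\eta\ge\frac{\ell\sin\alpha}{8n+8},
\end{equation}
because squaring gives \eqref{eq:main}. We may therefore assume $\eta<\ell$.

{\it (A corner takes a long time)} Fix one corner, with $p'$, $L_\pm$ and $[a,b]$ as in Definition~\ref{def:corner}. By \eqref{eq:corner_a}, on any subinterval of $[a,b]$ the route is within $\eps$ of one of the two lines for at least half of the time. If $b\le5a/4$, Lemma~\ref{lem:line} would keep $y$ within $\eta$ of one line on all of $[a,b]$, contrary to \eqref{eq:corner_b}. Hence $b>5a/4$.

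{\it (A corner contains a pause)} Let $\mathcal T_\pm$ be the set of $t\in[a,4b/5]$ such that $\dist(y(s),L_\pm)\le\eta$ for all $s\in[t,2t]$. These two sets are closed. They cover $[a,4b/5]$, by Lemma~\ref{lem:line} applied to $[t,5t/4]$. By \eqref{eq:corner_b}, $a\notin\mathcal T_+$ and $4b/5\notin\mathcal T_-$, so both sets are nonempty. Since an interval is connected, they have a common point $t'$. By \eqref{eq:geom},
\[
|y(s)-p'|\le2\eta/\sin\alpha\quad\forall s\in[t',2t'].
\]

{\it (Counting the pauses)} This holds at each of the $n$ corners, so Lemma~\ref{lem:pause} gives \eqref{eq:eta}.
\end{proof}

\subsection{Exact Criterion for Thin Networks}

Let $\Gamma\subset\R^m$ be a connected union of finitely many nondegenerate closed segments, containing $0$ and a point $p\ne0$. The link distance $\mathrm{ld}_\Gamma(p)$ is the least number of segments in a polygonal path in $\Gamma$ from $p$ to $0$. The network may have branches and cycles, and a route may go back and forth in it.

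\begin{theorem}\label{thm:link}
For the system \eqref{eq:sys}, the point $p$ is certifiable in $\mathcal S=\Gamma_\eps$ for every $\eps>0$ if and only if
\[
\mathrm{ld}_\Gamma(p)\le n.
\]
$\hfill\square$
\end{theorem}

\begin{proof}
{\it (Sufficiency)} Let $p=p_0,p_1,\dots,p_n=0$ be the vertices of a path in $\Gamma$, repeating vertices if necessary. As in singular perturbation theory, we give each link its own time scale:
\[
y(t):=\sum_{j=1}^n(p_{j-1}-p_j)\exp(-t/\omega^{2j}),\qquad\omega>1.
\]
At any time, at most one index $j$ has $t/\omega^{2j}\in(1/\omega,\omega)$. The exponentials with $t/\omega^{2j}\ge\omega$ are within $1/\omega$ of $0$, and those with $t/\omega^{2j}\le1/\omega$ are within $1/\omega$ of $1$. Rounding these to $0$ and $1$ makes the sum telescope to a point of the path. Thus
\[
\dist(y(t),\Gamma)\le\omega^{-1}\sum_j|p_{j-1}-p_j|,
\]
and $y$ is a linear route of order $n$ in $\Gamma_\eps$ for large $\omega$.

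{\it (Necessity: localization)} Suppose that $\mathrm{ld}_\Gamma(p)>n$, and let $y$ be a linear route of order $n$ from $p$ in $\Gamma_\eps$. We derive a contradiction when $\eps$ is small in terms of $\Gamma$, $p$ and $n$.

Merge collinear segments that meet, and call the resulting segments $\Sigma_1,\dots,\Sigma_N$. Two distinct ones that meet are then non-parallel. Let $L_i$ be the line containing $\Sigma_i$.

For $t>0$, there is an $i$ such that $y$ is within $\eps$ of $L_i$ on at least a fraction $1/N$ of $[t,5t/4]$. By Lemma~\ref{lem:line}, it is within $O(\sqrt\eps)$ of $L_i$ on $[t,2t]$. It is also within $\eps$ of the compact set $\Gamma$. Hence it is within $\eta$ of $\Gamma\cap L_i$ on $[t,2t]$, where $\eta=\eta(\eps)$ tends to $0$ with $\eps$ and is independent of $t$, $i$ and $y$.

The set $\Gamma\cap L_i$ has finitely many components, each contained in one of our segments. For small $\eta$, the connected arc $y([t,2t])$ is within $\eta$ of a single component. Therefore the closed sets
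\[
\mathcal T_i:=\{t\ge0:\dist(y(s),\Sigma_i)\le\eta\ \ \forall s\in[t,2t]\}
\]
cover $[0,\infty)$.

{\it (Necessity: $n$ pauses)} Define the {\it level} of $\Sigma_i$ as the least number of terms in a sequence of our segments that begins with one containing $p$, ends with $\Sigma_i$, and has intersecting consecutive terms. Levels of intersecting segments differ by at most $1$. Segments containing $p$ have level $1$, and those containing $0$ have level greater than $n$.

Fix $j\in\{1,\dots,n\}$. The union of the $\mathcal T_i$ of level at most $j$ contains $t=0$. For small $\eta$, the union of the other $\mathcal T_i$ contains all large $t$, since $y(t)\to0$. By connectedness, these two closed sets share a point $t_j$.

The two corresponding segments are within $2\eta$ of each other, so they intersect if $\eta$ is small. Their levels must be $j$ and $j+1$. Call their common point $p_j$. By \eqref{eq:geom}, $|y-p_j|=O(\eta)$ on $[t_j,2t_j]$.

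Since $p_j$ lies on segments of levels $j$ and $j+1$, the points $p,p_1,\dots,p_n,0$ are distinct. They belong to a finite set determined by $\Gamma$ and $p$, so their separation is bounded below independently of $\eps$. This contradicts Lemma~\ref{lem:pause} for small $\eps$.
\end{proof}

\begin{remark}
The obstruction comes from the form \eqref{eq:W}. Suppose that $n\ge2$ and $\mathcal S$ is connected, and let $Cq_0=p$. Since $\mathcal Q\setminus\{0\}$ is connected, a diffeomorphism $\Psi$ compactly supported in it moves $q_0$ into a small ball about $0$. In the coordinates $(\Psi(q),D\Psi(q)v)$, the system still has the form \eqref{eq:sys} and the same unsafe set. Lemma~\ref{lem:flow} with $A=-I$ then gives a function that satisfies \eqref{eq:clbf} and certifies $(q_0,0)$. Its CLF need not be quadratic in the original coordinates. $\hfill\square$
\end{remark}

\begin{remark}
The negative results cover more than products. Besides \eqref{eq:clbf}, the necessity part of Lemma~\ref{lem:flow} uses only that $\mathcal U$ is compact, $W(0)<0$, and $W(q,\cdot)$ is minimized at $v=Aq$. The last property holds for every $C^1$ function $W=\Phi(q,V)$ that increases with a quadratic $V$. This includes the additive form of \cite{RJ} and the combinations in \cite{WK}, when the CLF is quadratic and the barrier depends only on position.

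Higher relative degree does not help either. For $q^{(r)}=f+gu$ with $r>2$ and $V$ quadratic in the full state, minimize $V$ over $(\dot q,\dots,q^{(r-1)})$ and let $Aq$ be the $\dot q$-component of the minimizer. The same proof gives a linear route of order $n$. $\hfill\square$
\end{remark}

\section{Application: A Staircase Corridor in a Planar Task Space}

We now show that the exponential dependence on $n$ in Theorem~\ref{thm:corner} is correct. Let $m=2$ and consider the infinite staircase $Z$ formed by the unit segments
\[
\{j\}\times[j-\tfrac12,j+\tfrac12],\quad[j,j+1]\times\{j+\tfrac12\},\quad j\in\mathbb Z.
\]
For a positive integer $N$, take $p:=(-6N,-6N)$ and
\begin{equation}\label{eq:stair}
\mathcal S:=\big(Z_\eps\cap(-6N-1,1)^2\big)\cup(-5N-1,1)^2.
\end{equation}
Thus a corridor of about $N$ steps leads from $p$ to a square room containing the goal.

\begin{theorem}\label{thm:stair}
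Let $n\ge3$, $N\ge n+2$, and $0<\eps\le1/4$. In the free space \eqref{eq:stair}, the point $p$ is
\begin{itemize}
\item not certifiable if $\eps<c^{-n}/(160N)$, and
\item certifiable if $\eps\ge2N\cdot2^{-\lfloor n/3\rfloor}$. $\hfill\square$
\end{itemize}
\end{theorem}

\begin{proof}
{\it (Lower bound)} Fix an integer $j$ with $-6N+1\le j\le-5N-2$. Every route has a time interval $[a,b]$, with $a>0$, on which $y_1+y_2$ passes from $2j$ to $2j+1$ and stays between these values. On this interval the route is outside the room.

The function $y_1+y_2$ is an arc-length parameter on $Z$, and $\sqrt2\eps<1/2$. Hence the route is within $\eps$ of the two edges meeting at $(j,j+\frac12)$. At time $a$ it is near the vertical edge, so both coordinates are within $\eps$ of $j$. At time $b$, likewise, both are within $\eps$ of $j+\frac12$. The route therefore turns an $(\eps,1/4,\pi/2)$-corner at $(j,j+\frac12)$.

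There are $N-2\ge n$ such corners, with the required separation. Theorem~\ref{thm:corner} with $R=10N$ proves the first item.

{\it (Climbing by oscillation)} Let $r:=\lfloor n/3\rfloor$ and
\[
\psi(t):=\kappa\int_0^t\sin^{2r}(\pi s)\,ds,\qquad\kappa:=4^r\Big/\binom{2r}{r}\le2\sqrt r.
\]
The function $h(t):=\psi(t)-t$ is a linear combination of $\sin(2\pi jt)$, $j=1,\dots,r$. It vanishes at all multiples of $1/2$. Since $\psi$ increases, $|h|\le1/2$. For an integer $j$ and $|t-j|\le1/4$,
\[
|\psi(t)-j|\le\kappa2^{-r}/4\le N2^{-r}/2.
\]
Consider the curve
\[
\gamma(t):=\big(\psi(t),\ \psi(t+\tfrac12)-\tfrac12\big).
\]
If $|t-j|\le1/4$, its first coordinate is within $N2^{-r}/2$ of $j$, and its second lies in $[j-\frac12,j+\frac12]$. If $|t-j-\frac12|\le1/4$, its second coordinate is within $N2^{-r}/2$ of $j+\frac12$, and its first lies in $[j,j+1]$. Thus $\dist(\gamma(t),Z)\le N2^{-r}/2$ for all $t$.

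{\it (Stopping in the room)} We replace the drift $t$ in $\gamma$ by
\[
d(t):=\int_0^te^{-\beta s}\sum_{i=0}^{r-1}\frac{(\beta s)^i}{i!}\,ds,\qquad\beta:=\frac r{6N}.
\]
This function increases from $0$ to $r/\beta=6N$. Also, $d(t)-6N$ is $e^{-\beta t}$ times a polynomial of degree $r-1$. For $0\le t\le N$, Taylor's formula gives
\[
0\le1-d'(t)\le\frac{(\beta t)^r}{r!}\le(e/6)^r\le2^{-r},
\]
so $|d(t)-t|\le N2^{-r}$. With $\lambda:=2^{-r}/20$, define
\[
y(t):=\big(d(t)-6N\big)(1,1)+e^{-\lambda t}\big(h(t),\,h(t+\tfrac12)\big).
\]
Then $y(0)=p$. Both coordinates are combinations of $t^ie^{-\beta t}$, $0\le i<r$, and of $e^{-\lambda t}\sin(2\pi jt)$ and $e^{-\lambda t}\cos(2\pi jt)$, $1\le j\le r$. These $3r$ functions form the state of a Hurwitz linear system, which we pad to order $n$.

It remains to check that $y$ stays in $\mathcal S$. It always lies in $(-6N-1,1)^2$. The set $Z$ is invariant under translation by $p$. For $t\le N$, comparison with $\gamma(t)+p$ therefore gives
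\[
\dist(y(t),Z)\le\big(\tfrac12+\sqrt2+\tfrac1{20}\big)N2^{-r}<\eps.
\]
For $t\ge N$ we have $d(t)\ge N-N2^{-r}\ge N-1/8$. Both coordinates then lie in $[-5N-5/8,\,1/2]$, so $y(t)$ is in the room. Lemma~\ref{lem:route} completes the proof.
\end{proof}

For $N=n+2$, the infimum of the certifiable values of $\eps$ is thus $e^{-\Theta(n)}$ as $n\to\infty$. The same holds for $N=2^{\lfloor n/6\rfloor}$. Hence an exponentially small width can accommodate exponentially many corners, whereas an arbitrarily small width accommodates only $n-1$. The latter number is attained by a staircase with $n$ edges, by Theorem~\ref{thm:link}.

\begin{remark}
For $n=m=2$ and $C=I$, the dimensions of the manipulator example in \cite{PP}, certification can fail without any thin passage. Remove from $(-3,3)^2$ the polygonal wall through $(\frac12,3)$, $(\frac12,-\frac12)$, $(2,-\frac12)$ and $(2,0)$. The remaining free space is simply connected. Every route from $p=(1,0)$ must meet $(2,3)\times\{0\}$. Lemma~\ref{lem:flow} would then give $e^{At}p=sp$ with $s>2$ and $t>0$, which is impossible for a Hurwitz $A$. $\hfill\square$
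\end{remark}

\section{Conclusion}

We determined how many tight corners can be certified by scaling a quadratic CLF with a function of position. With $n$ degrees of freedom, arbitrarily thin networks can be handled exactly up to link distance $n$. In a bounded free space, $n$ forced corners require the width \eqref{eq:main}, whose exponential dependence on $n$ is attained in the plane. Going further calls for a different structure, such as a nonlinear change of position coordinates. The best base of the exponential remains open, as does the effect of input bounds on the positive results.

\section*{Appendix}

We prove Lemma~\ref{lem:line} using the Tur\'an--Nazarov inequality \cite{Nazarov}, also stated in \cite[Theorem~1.1]{FY}. If $\phi(t)=\sum_{i=1}^\nu a_ie^{\lambda_it}$ with $a_i,\lambda_i\in\mathbb C$, and $E\subset[a,b]$ has measure at least $\mu(b-a)$, then
\begin{equation}\label{eq:TN}
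\sup_{[a,b]}|\phi|\le e^{(b-a)\max_i|\mathrm{Re}\,\lambda_i|}\Big(\frac{c_0}{\mu}\Big)^{\nu-1}\sup_E|\phi|.
\end{equation}
This extends to all solutions of
\begin{equation}\label{eq:ode}
\prod_{i=1}^\nu\Big(\frac d{dt}-\lambda_i\Big)\phi=0,
\end{equation}
by perturbing repeated roots with the initial data fixed. Our decay rates are unrestricted, so the exponential factor in \eqref{eq:TN} has to be controlled first.

Choose $p'\in L$ with $|p'|\le2R$. For a unit vector $\xi$ orthogonal to $L$, put $\phi(t):=\xi^\top(y(t)-p')$. It suffices to bound every such $\phi$. It solves \eqref{eq:ode} with $\nu=n+1$ and $\mathrm{Re}\,\lambda_i\le0$. Moreover, $|\phi|\le M:=3R$ on $[0,\infty)$, and $|\phi|\le\eps$ on the given subset $E$ of $[a,b]$.

{\it (Sampling)} For a step $\tau>0$, let $z_i:=e^{\lambda_i\tau}$ and $Q(\zeta):=\prod_i(1-z_i\zeta)$. The samples of $\phi$ satisfy the linear recurrence with roots $z_i$. Hence, for $s\ge0$ and $|\zeta|<1$,
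\begin{equation}\label{eq:gen}
\sum_{j\ge0}\phi(s+j\tau)\zeta^j=\frac{B_s(\zeta)}{Q(\zeta)},\qquad\deg B_s<\nu.
\end{equation}
Since $|z_i|\le1$, the coefficients of $Q$ have absolute sum at most $2^\nu$. Each coefficient of $B_s$ therefore has modulus at most
\begin{equation}\label{eq:coef}
2^\nu\max_{0\le j<\nu}|\phi(s+j\tau)|.
\end{equation}

{\it (Removing the fast modes)} Choose an integer $J\ge1$ with $M/\eps\le2^J\le2M/\eps$, and take $\tau:=a/J$. The polynomial $\rho\mapsto\prod_i(1-\rho|z_i|)$ equals $1$ at $0$. By Chebyshev's extremal inequality, this value is at most $T_\nu(3)\le6^\nu$ times its maximum modulus on $[2,4]$, where $T_\nu$ is the Chebyshev polynomial. Thus some $\rho\in[2,4]$ satisfies
\[
|Q(\zeta)|\ge\prod_i\big|1-\rho|z_i|\big|\ge6^{-\nu}\quad\text{for }|\zeta|=\rho.
\]

Split $\phi=\phi_{\rm s}+\phi_{\rm f}$, where $\phi_{\rm s}$ contains the modes with $|z_i|>1/\rho$ and $\phi_{\rm f}$ those with $|z_i|<1/\rho$. The generating function of $\phi_{\rm f}$ is holomorphic on $|\zeta|\le\rho$. That of $\phi_{\rm s}$ is strictly proper, with all poles inside this circle. It contributes nothing to the following integral, as one sees by expanding the contour to infinity:
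\[
\phi_{\rm f}(s+J\tau)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{B_s(\zeta)}{Q(\zeta)}\,\frac{d\zeta}{\zeta^{J+1}}.
\]
By \eqref{eq:coef}, $|B_s|\le8^\nu M$ on the circle. As $s\ge0$ is arbitrary,
\[
|\phi_{\rm f}(t)|\le48^\nu M2^{-J}\le48^\nu\eps\quad\forall t\ge a.
\]

{\it (Bound on $[a,b]$)} Each mode of $\phi_{\rm s}$ has $|\mathrm{Re}\,\lambda_i|\tau\le\ln4$, and $b-a\le J\tau/4$. For $\phi_{\rm s}$, the exponential factor in \eqref{eq:TN} is therefore at most $4^{J/4}\le\sqrt{2M/\eps}$. Since $|\phi_{\rm s}|\le(1+48^\nu)\eps$ on $E$,
\begin{align}
\sup_{[a,b]}|\phi|&\le48^\nu\eps+(c_0/\mu)^{\nu}(1+48^\nu)\sqrt{2M\eps}\notag\\
&\le(c_2/\mu)^\nu\sqrt{R\eps}.\label{eq:ab}
\end{align}

{\it (Forward extension)} This last step is a standard estimate of Tur\'an type. Use \eqref{eq:gen} again, now with $\tau:=(b-a)/\nu$. Every $t\in[a,a+4(b-a)]$ can be written as $s+j\tau$ with $s\in[a,a+\tau]$ and $0\le j\le4\nu$. For such $s$, the samples in \eqref{eq:coef} lie in $[a,b]$.

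For $j\le4\nu$, the coefficient of $\zeta^j$ in $1/Q$ has modulus at most $\binom{j+\nu-1}{\nu-1}\le2^{5\nu}$. Consequently,
\[
|\phi(t)|\le\nu\,2^{6\nu}\sup_{[a,b]}|\phi|\le128^\nu\sup_{[a,b]}|\phi|.
\]
Together with \eqref{eq:ab}, this proves the lemma with $c_1=128c_2$.

\end{document}
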